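# A SHORT PROOF OF THE FEDERGRUEN–SPREEN THEOREM ON MULTICHAIN POLICY ITERATION IN UNDISCOUNTED MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

For finite Markov renewal programs with positive expected holding times, Federgruen and Spreen showed how to decide by a reachability test whether a step of policy iteration raises the gain, and how to update the relative values when it does not. We prove their theorem by examining a state at which the pair (change in gain, change in relative value) is lexicographically smallest. The proof takes no limits and does not classify the states. It also establishes the solvability of the evaluation equations and the uniqueness and monotonicity of the gain, on which the original proof relies. The only result assumed is the rank–nullity theorem.

(DYNAMIC PROGRAMMING–SEMI-MARKOV; POLICY ITERATION; MINIMUM PRINCIPLE)

## 1. Introduction and Summary

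A Markov renewal program has states $\Omega=\{1,\dots,N\}$ and, in each state $i$, a finite nonempty set $K(i)$ of alternatives. Choosing $k\in K(i)$ earns the expected reward $q_i^k$ and leads to state $j$ with probability $P_{ij}^k$, after an expected time $\tau_{ij}^k>0$. Put $H_{ij}^k=P_{ij}^k\tau_{ij}^k$. A (stationary) *policy* $\eta$ picks one alternative in each state, and so determines a vector $q(\eta)$, a stochastic matrix $P(\eta)$ and a matrix $H(\eta)$.

For vectors, $x\ge y$ is meant componentwise, and $x>y$ means $x\ge y$ and $x\ne y$. Pairs of numbers are ordered lexicographically: $(s,t)\succeq(s',t')$ if $s>s'$, or if $s=s'$ and $t\ge t'$.

The evaluation equations of a policy $\eta$ are

$$g=P(\eta)g, \tag{1}$$

$$v=q(\eta)-H(\eta)g+P(\eta)v. \tag{2}$$

They are solvable, and all solutions have the same $g$ (Corollary 1 below). This vector is the *gain* $g(\eta)$, and any accompanying $v$ is a *relative value vector*. The Policy Iteration Algorithm (PIA) of Howard [10], Jewell [11] and Denardo and Fox [6] runs as follows.

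*Step 0.* Start from any policy $\delta$.

*Step 1 (Evaluation).* Select a solution $(g,v)=(g(\delta),v(\delta))$ of (1), (2) for $\eta=\delta$.

*Step 2 (Improvement).* In each state $i$, let $\pi(i)$ maximize the pair

$$\Big(\sum_j P_{ij}^k g_j-g_i,\quad q_i^k-\sum_j H_{ij}^k g_j+\sum_j P_{ij}^k v_j-v_i\Big)$$

over $k\in K(i)$, keeping $\delta(i)$ if it is a maximizer. Stop if $\pi=\delta$. Otherwise return to Step 1 with the *successor* $\pi$ in place of $\delta$.

A careless selection of $v$ in Step 1 can make the algorithm cycle (Schweitzer and Federgruen [12]). The classical remedies normalize $v$ on each subchain of $P(\delta)$. Federgruen and Spreen [8] replaced them by a rule based on reachability alone, and Spreen [13] gave a further rule. The main result of [8], its Theorem 1, says exactly when $g(\pi)>g(\delta)$ and constructs improved relative values in the remaining case.

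The proof in [8] rests on a good deal of Markov chain theory. It uses the Cesàro limit of the powers of $P(\pi)$, the set of recurrent states, the solution theory of (1), (2) from [6], the invertibility of $I-Q$ for transient $Q$, and a series for $v(\pi)-v(\delta)$ from [12]. Moreover, it obtains $g(\pi)>g(\delta)$ by excluding equality, so it also needs the classical improvement theorem $g(\pi)\ge g(\delta)$. Other treatments of multichain improvement, in discrete time, let a discount factor tend to one (Blackwell [3], Veinott [14]), use performance difference formulas (Cao and Guo [4]), or combine growth rates of iterates with the theory of superharmonic vectors (Akian, Cochet-Terrasson, Detournay and Gaubert [1]).

Our aim is to replace all of these tools by one lemma, whose proof consists of reading one row of each of two equations. In §2 we derive from it the whole of Theorem 1 of [8], and then the convergence of the algorithm. In §3 we note that it also supplies the facts needed for Theorem 2 of [8], on Gaussian elimination.

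Several ingredients are known. The lexicographic form of Step 2 is standard (cf. [2, Remark 4.4]). Part (b) of the lemma is the classical minimum principle for superharmonic vectors, and its use in solving a boundary value problem is familiar from discrete potential theory (cf. Doyle and Snell [7]). The closest use of such ideas in policy iteration that we know of is [1]. Reachability criteria for solving $u=y+Pu$ with $y\ge0$ belong to the theory of M-matrices (Carlson [5], Hershkowitz and Schneider [9]). What we add is the application of the minimum principle to both equations at once, in the lexicographic order, which makes the limit theory unnecessary.

Some notation remains to be fixed. Given a stochastic matrix $P$, write $i\to j$ if $P_{ij}>0$. A set $C\subseteq\Omega$ is *closed* if it is nonempty and no arrow leaves it. The *reaching set* of $S\subseteq\Omega$ contains the states from which a path, possibly of length zero, leads to $S$. For policies $\delta,\pi$ and a relative value vector $v(\delta)$, put

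$$a=P(\pi)g(\delta)-g(\delta),\qquad y=q(\pi)-H(\pi)g(\delta)+P(\pi)v(\delta)-v(\delta). \tag{3}$$

Let $T$ be the reaching set of $\{i\mid y_i>0\}$ under $P(\pi)$, and let $\bar T=\Omega\setminus T$. In [8], $y$ and $T$ are called $Y(\delta,\pi)$ and $T(\delta,\pi)$.

The *modified evaluation step* of [8] treats the successor $\pi$ of $\delta$ as follows. If $a=0$ and $T$ contains no set closed under $P(\pi)$, it keeps the gain, keeps the relative values on $\bar T$, and solves the rows of (2) indexed by $T$ for the other values. In all other cases, and for the initial policy, it accepts any solution of (1), (2).

## 2. A Minimum Principle for the Policy Evaluation Step

In Step 2 the alternative $\delta(i)$ scores $(0,0)$ and the alternative $\pi(i)$ scores $(a_i,y_i)$. The successor of $\delta$ therefore satisfies

$$(a_i,y_i)\succeq(0,0),\qquad i\in\Omega. \tag{4}$$

In particular $a\ge0$, so exactly one of the following cases occurs.

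**C1.** Either $a>0$, or $a=0$ and $T$ contains a set closed under $P(\pi)$.

**C2.** $a=0$, and every set closed under $P(\pi)$ meets $\bar T$.

Write $P=P(\pi)$ and $H=H(\pi)$. By substitution, $(g(\delta)+x,\ v(\delta)+u)$ solves (1), (2) for $\pi$ if and only if

$$x=a+Px,\qquad u=y-Hx+Pu. \tag{5}$$

**LEMMA 1.** *Let $P,H$ be the matrices of any policy, and let $a,y,x,u$ be any vectors satisfying (4) and (5).*

(a) *$x\ge0$.*

(b) *If $x=0$ and $C$ is closed, the states that minimize $u$ over $C$ form a closed set, which is disjoint from the reaching set of $\{i\mid y_i>0\}$.*

PROOF. Let $C$ be closed, and let $i$ be any state that minimizes $(x_i,u_i)$ lexicographically over $C$. Row $i$ of the first equation in (5) reads

$$0=a_i+\sum_{j:\,i\to j}P_{ij}(x_j-x_i).$$

No term on the right is negative. Hence $a_i=0$, and $x_j=x_i$ whenever $i\to j$. It follows from (4) that $y_i\ge0$, and from the choice of $i$ that $u_j\ge u_i$ whenever $i\to j$. Since $H_{ij}=0$ unless $i\to j$, row $i$ of the second equation reads

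$$\Big(\sum_jH_{ij}\Big)x_i=y_i+\sum_{j:\,i\to j}P_{ij}(u_j-u_i), \tag{6}$$

and again no term on the right is negative.

(a) As $\sum_jH_{ij}>0$, we get $x_i\ge0$. For $C=\Omega$ this is the smallest component of $x$.

(b) If $x=0$, then $i$ is an arbitrary minimizer of $u$ over $C$, and every term in (6) vanishes. So the minimizers form a closed set on which $y=0$, and no path leads from them to a state with $y_j>0$. Q.E.D.

The lemma shows at once that the gain is well defined.

**COROLLARY 1.** *For every policy, (1), (2) has a solution, and its $g$-part is unique.*

PROOF. If $(x,u)$ solves (5) with $a=y=0$, so does $(-x,-u)$, and Lemma 1(a) gives $x=0$. Applied to the difference of two solutions, this proves uniqueness. With $W=\ker(I-P)$, it also shows that the linear map $(g,v)\mapsto Hg+(I-P)v$ from $W\times\mathbb R^N$ to $\mathbb R^N$ has kernel $\{0\}\times W$. The map thus has rank $N$, and its range contains the reward vector. Q.E.D.

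**THEOREM 1** (Federgruen and Spreen [8]). *Let $\pi$ be the successor of $\delta$ in the PIA, or any other policy for which the vectors (3) satisfy (4).*

(a) *In case C1, $g(\pi)>g(\delta)$.*

(b) *In case C2, $g(\pi)=g(\delta)$, and exactly one relative value vector $v(\pi)$ agrees with $v(\delta)$ on $\bar T$. Its components in $T$ are the unique solution of the rows of (2) indexed by $T$, with $\eta=\pi$, $g=g(\delta)$ and $v=v(\delta)$ on $\bar T$. They satisfy $v(\pi)_i>v(\delta)_i$ for every $i\in T$.*

PROOF. (a) Any solution of (1), (2) for $\pi$ gives a solution of (5) with $x=g(\pi)-g(\delta)$, and $x\ge0$ by Lemma 1(a). If $x=0$, then $a=0$ by (5), and every closed set meets $\bar T$ by Lemma 1(b). That is case C2.

(b) Let $V$ be the space of vectors that vanish on $\bar T$. No arrow leaves $\bar T$, so $I-P$ maps $V$ into $V$. Suppose that $z\in V$ and $z=Pz$. By Lemma 1(b), applied to $(a,y,x,u)=(0,0,0,z)$ and $C=\Omega$, the minimizers of $z$ form a closed set. This set meets $\bar T$, so $\min_i z_i=0$. The same holds for $-z$, whence $z=0$. Thus $I-P$ is a bijection of $V$.

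Since $a=0$, (4) gives $y\ge0$, and so $y\in V$. Hence exactly one $u\in V$ satisfies $u=y+Pu$, that is, makes $(0,u)$ a solution of (5). This proves that $g(\pi)=g(\delta)$ and that $v(\pi)=v(\delta)+u$ is the only relative value vector of the required kind. For vectors in $V$, the rows of $u=y+Pu$ indexed by $\bar T$ read $0=0$, so the rows indexed by $T$ determine $u$. Finally, Lemma 1(b) with $C=\Omega$ places every minimizer of $u$ in $\bar T$, where $u$ vanishes. Therefore $u_i>0$ for all $i\in T$. Q.E.D.

EXAMPLE. Let $N=3$ and let all holding times be 1. States 1 and 2 are absorbing, with rewards 0 and 1. Under $\delta$, state 3 moves to state 1 with reward 0, so $g(\delta)=(0,1,0)$ and we may take $v(\delta)=0$. The table lists three other alternatives in state 3, each satisfying (4).

| Next state | Reward | $(a_3,y_3)$ | $T$ | Case | Result |
|---|---|---|---|---|---|
| 2 | $-1$ | $(1,-2)$ | $\emptyset$ | C1 | $g(\pi)=(0,1,1)$ |
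| 3 | $1$ | $(0,1)$ | $\{3\}$ | C1 | $g(\pi)=(0,1,1)$ |
| 1 | $1$ | $(0,1)$ | $\{3\}$ | C2 | $g(\pi)=g(\delta)$, $v(\pi)=(0,0,1)$ |

The first row shows that $y$ can have negative components. The classical argument disposes of them by proving that they occur only at transient states. Lemma 1 needs only that they do not occur at a minimizer of $x$.

We turn to the consequences for the algorithm. The relative values assigned to a policy depend on the earlier iterations, so their increase does not by itself rule out cycling. In [8] the modified step is related to the general anticycling rule of [12]. Lemma 1 gives a direct argument.

**COROLLARY 2.** *With the modified evaluation step, the PIA stops after finitely many iterations, at a policy $\delta$ such that $g(\delta)\ge g(\eta)$ for every stationary policy $\eta$.*

PROOF. If the PIA never stops, it generates consecutive policies $\delta_0,\dots,\delta_r=\delta_0$, with $r\ge1$ and with relative value vectors $v^0,\dots,v^r$. By Theorem 1, all $r$ steps fall under C2. Let $T_t$ be the set $T$ for the step from $\delta_{t-1}$ to $\delta_t$. By the tie-breaking rule, this step changes the alternative only at states with $y_i>0$. So $T_t$ is nonempty, and the two policies agree outside it.

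Put $z=v^r-v^0$. Then $z>0$ by Theorem 1(b), and $z=P(\delta_r)z$ by (2). By Lemma 1(b) applied to $-z$, the set $C_r$ of maximizers of $z$ is closed under $P(\delta_r)$. Define $C_{t-1}=C_t\setminus T_t$ for $t=r,\dots,1$. If $C_t$ is closed under $P(\delta_t)$, then $C_{t-1}$ is nonempty by C2. It is then closed under $P(\delta_t)$, and hence under $P(\delta_{t-1})$. By induction $C_0$ is nonempty. A state in $C_0$ maximizes $z$ and lies in no $T_t$, so $\max_i z_i=0$. This contradicts $z>0$.

At termination, form (3) with any policy $\eta$ in place of $\pi$. Then $(-a,-y)$ satisfies (4), and Lemma 1(a), applied to (5) with all signs reversed, gives $g(\eta)\le g(\delta)$. Q.E.D.

## 3. The Gaussian Elimination Procedure

In case C1 any solution of (1), (2) will do, and [8] finds one by elimination. For completeness we include its justification. The elimination argument is that of [8], but the facts it quotes from Markov chain theory now follow from §2.

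Fix a policy with data $P,H,q$. Its *subchains* are the minimal closed sets; let $n$ be their number. Gaussian elimination, with row and column interchanges, yields a nonsingular matrix $L$ and a permutation matrix $F$ such that

$$L(I-P)F=\begin{bmatrix}Q_1&Q_2\\0&0\end{bmatrix},$$

where $Q_1$ is nonsingular and upper triangular of order $N-d$, and $d=\dim\ker(I-P)$. Put $\bar g=F^{-1}g$ and $\bar v=F^{-1}v$. Split $LHF$, $Lq$ and $\bar v$ after row $N-d$ into $H^{(1)},H^{(2)}$, into $q^{(1)},q^{(2)}$ and into $\bar v^{(1)},\bar v^{(2)}$, respectively. Multiplication by $L$ turns (1), (2) into the equivalent pair of systems

$$\begin{bmatrix}Q_1\ \ Q_2\\ H^{(2)}\end{bmatrix}\bar g=\begin{bmatrix}0\\ q^{(2)}\end{bmatrix}, \tag{7}$$

$$Q_1\bar v^{(1)}=q^{(1)}-H^{(1)}\bar g-Q_2\bar v^{(2)}. \tag{8}$$

**THEOREM 2** (Federgruen and Spreen [8]). (a) *System (7) has a unique solution. For each choice of $\bar v^{(2)}$, system (1), (2) has a unique solution, obtained by solving (7) and then (8).*

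(b) *These two systems have $N$ and $N-n$ equations, respectively.*

PROOF. (a) Whatever $\bar g$ and $\bar v^{(2)}$ are, (8) has exactly one solution $\bar v^{(1)}$. So $\bar g$ solves (7) precisely when $F\bar g$ is the $g$-part of a solution of (1), (2). Now apply Corollary 1.

(b) We must show that $d=n$. The subchains are disjoint, and by Lemma 1(b) each $z\in\ker(I-P)$ is constant on each of them. Let $R$ be their union, and let $V$ be the space of vectors vanishing on $R$. No arrow leaves $R$, and every closed set meets $R$. The first paragraph of the proof of Theorem 1(b), with $R$ in place of $\bar T$, therefore shows that $I-P$ is a bijection of $V$. If a vector $c$ is constant on each subchain, then $(I-P)c\in V$, so exactly one member of $c+V$ lies in $\ker(I-P)$. Thus the $n$ constants can be prescribed freely and determine $z$. Q.E.D.
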